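\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Comment}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\GG}{\mathbb G}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\tm}{\tilde m}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\vol}{vol}

\title{On the Critical Dimension for Computing MCMC-based Estimators with Rough Moment Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the exponent at which the parameter dimension $d$ may grow with the sample size $n$ if quasi-Bayesian Z-estimators are to be computable from polynomially many evaluations. The moment function need only be measurable in the parameter. We assume $O(d)$ moments with sub-exponential tails, a nondegenerate variance, a smooth mean with a well-conditioned Jacobian, and a covariance that is H\"older of order $\gamma\le1$. The quasi-posterior is restricted to a small ball around a $\sqrt{d/n}$-accurate pilot value that is independent of the sample.

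If $d\le n^{\gamma/2-\varepsilon}$, then with high probability the canonical Gaussian Metropolis walk reaches any fixed inverse polynomial accuracy in $O(d\log^5n)$ steps from a warm start, and annealing supplies such a start in $O(d^2\log^8n)$ steps. If $n^{\gamma/2+\varepsilon}\le d\le n/\log^2n$, every black-box algorithm needs $\exp(n^{c})$ evaluations on some model of the class. The central limit theorem does not determine this boundary: the tractable range contains models whose quasi-posteriors are asymptotically singular to every normal law. For discontinuous moments of quantile type our sufficient sample size is $d^{2+o(1)}$, whereas the theory of Belloni and Chernozhukov requires $d^5$. The upper bounds also cover M-estimators whose scores satisfy the same conditions.
\end{abstract}

\section{Introduction}

Quasi-Bayesian methods replace the optimization of a criterion function by an integration, which is carried out by Markov chain Monte Carlo (Chernozhukov and Hong \cite{CH}). They are most useful when the criterion is discontinuous and has many local optima. Belloni and Chernozhukov \cite{BC} explained their success through the central limit theorem (CLT): if the criterion is uniformly close to a quadratic, a Metropolis walk runs in polynomial time. They also asked for lower bounds on the complexity. This paper locates the point at which polynomial time computation stops being possible, and shows that it lies well beyond the range of the CLT.

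Consider the Z-estimation problem. The data $U_1,\dots,U_n$ are i.i.d., the true value $\theta_0\in\RR^d$ solves $E\,m(U,\theta_0)=0$, and the estimator is the mean of the quasi-posterior density
\begin{equation}\label{qp}
\pi(\theta)\propto\exp\Big\{-\frac12\Big|\frac1{\sqrt n}\sum_{i=1}^nm(U_i,\theta)\Big|^2\Big\}.
\end{equation}
The leading example is instrumental quantile regression, where $m=(\alpha-1\{Y\le X'\theta\})Z$. For moments of this kind, condition ZE.3 of \cite{BC} requires $d^5\log^2n/n\to0$. The resulting bounds are $O_p(d^2)$ steps after the burn-in and $O_p(d^3\log d)$ steps in total.

We impose no continuity or entropy condition on $\theta\mapsto m(u,\theta)$. Apart from the tail, rank and smooth-mean conditions C.1--C.2 below, we use only the continuity of the covariance, for example
\begin{equation}\label{holder}
\big\|\Cov\big(m(U,\theta)-m(U,\theta'),\,m(U,\theta'')\big)\big\|\le C_0|\theta-\theta'|^\gamma,\qquad 0<\gamma\le1 .
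\end{equation}
Quantile moments and frequency simulators correspond to $\gamma=1$, as Lipschitz moments do (Section 6). As in \cite{BC}, we count evaluations of the criterion and restrict the quasi-posterior to its approximate support. We locate that support by a pilot value that is independent of the sample and within $O(\sqrt{d/n})$ of $\theta_0$. In this setting we prove three results.

\begin{enumerate}
\item If $d\le n^{\gamma/2-\varepsilon}$, the Gaussian walk needs order $d$ steps after an annealed burn-in of order $d^2$ steps. These bounds hold up to logarithmic factors, with high probability, and for inverse polynomial accuracy (Theorems \ref{main} and \ref{int}).
\item If $n^{\gamma/2+\varepsilon}\le d\le n/\log^2n$, no algorithm that treats $m$ as a black box can sample the quasi-posterior, or approximate its mean, in polynomial time over the class. For $\gamma=1$ it needs $\exp(cd^2/n)$ evaluations, even when it is told $\theta_0$ (Theorem \ref{lower}).
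\item If $n^{\gamma/(2+\gamma)+\varepsilon}\le d\le n^{\gamma/2-\varepsilon}$, the quasi-posterior can be asymptotically singular to every normal law, although the walk is fast (Theorem \ref{noclt}).
\end{enumerate}

For $\gamma=1$, therefore, the CLT can fail for all exponents below $n=d^3$, while computation remains easy down to $n=d^2$. Merely measurable moment functions have the same critical exponent as Lipschitz ones. The assumptions are not nested with those of \cite{BC}; Comment \ref{compare} lists the differences.

The closest earlier results compare the target with a log-concave density in the supremum norm. Besides \cite{BC}, they include Belloni, Liang, Narayanan and Rakhlin \cite{BLNR} for hit-and-run, and Tang and Yang \cite{TY}, who obtain a $d^{1/3}$ bound for the adjusted Langevin algorithm on nearly Gaussian pseudo-posteriors. Such a comparison costs a factor exponential in the approximation error. In our range the error of the quadratic approximation can grow like a power of $d$ at typical points. For smooth strongly log-concave targets the Gaussian walk needs order $d$ steps, and this order is optimal for it \cite{DCWY,ALPW}.

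Our proof uses Eldan's stochastic localization \cite{Eldan} in the manner of Chen and Eldan \cite{CE}. The passage from covariance bounds along typical localization paths to a weak Poincar\'e inequality, and from there to annealing, is due to El Alaoui, Eldan, Gheissari and Piana \cite{EEGP} and Huang, Mohanty, Rajaraman and Wu \cite{HMRW}; see also \cite{DLSS,HLY}. Those papers treat particular spin systems. The new ingredient here is a covariance bound for a general empirical process, about which only the continuity of its covariance is known. Its proof draws on high-temperature expansions \cite{ALR}, on the idea of bounding a matrix chaos by its flattenings \cite{HP,BLNvH}, and on the saddlepoint method \cite{Daniels}. The lower bound hides a spherical cap, a device familiar from approximate convexity and sampling \cite{SV,RL,ZS}. We hide it in the variance term of the criterion, whose statistical role is known from the theory of many moments \cite{HanP}.

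Section 2 states the conditions and the problem. Section 3 proves the main inequality, and Section 4 deduces the bounds for burn-in and integration. Section 5 contains the two negative results, and Section 6 gives applications. The remaining proofs are in the Appendix.

\begin{remark}[Notation]
All objects may depend on $n$, and $n$ is large. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_s$ for the norm of $L^s(P)$, where $P$ is the law of $U$. The sub-exponential and sub-Gaussian norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$. The product $a\cdot a'$ is bilinear, also for complex vectors, and $\GG h=n^{-1/2}\sum_ih(U_i)$. We write $a\prec a'$ if $a\le(\log n)^Ca'$, where $C$ may depend on $C_0$, $\varepsilon$ and the orders of the moments being taken. A nonnegative quantity is \emph{negligible} if, for every $b$ and all $n\ge n_0(C_0,\varepsilon,b)$, it is at most $n^{-b}$ with probability at least $1-n^{-b}$. By Markov's inequality, it is enough that its expectation be negligible.
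\end{remark}

\section{The Setup and the Problem}

Let $m(u,\theta)\in\RR^p$ be jointly measurable. We use the local parameter $x=\sqrt n(\theta-\theta_0)$ and put
$$m_x=m(\cdot,\theta_0+x/\sqrt n),\qquad\tm_x=m_x-Pm_x,\qquad\xi=m_0,\qquad S(x)=\GG m_x .$$
The pilot value is a nonrandom point $\bar x$ with $|\bar x|\le C_0\sqrt d$. A pilot computed from a separate sample is covered by conditioning. The approximate support is the closed ball
$$K=B(\bar x,r),\qquad r=\sqrt d\,\log n .$$
We treat two criterion functions:
$$\text{(Z)}\quad Q(x)=-\tfrac12|S(x)|^2,\qquad\qquad\text{(M)}\quad Q(x)=-\int_0^1x\cdot S(tx)\,dt .$$
Case (Z) is \eqref{qp}. In case (M), $Q$ is, up to a constant, minus the sum of losses that are absolutely continuous along segments and have score $m$. The following conditions are imposed on $K$, with fixed constants $C_0\ge1$ and $\varepsilon>0$.

\begin{itemize}
\item[\textbf{C.1}] We have $d\le p\le C_0d$, and $P\exp(|a\cdot m_x|/C_0)\le2$ for all $x\in K$ and all unit vectors $a$. The matrix $P\xi\xi'$ has all eigenvalues at least $1/C_0$.
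\item[\textbf{C.2}] The map $\theta\mapsto Pm(\cdot,\theta)$ vanishes at $\theta_0$ and has a continuous Jacobian with $\|A(\theta)-A\|\le C_0|\theta-\theta_0|$. The singular values of $A=A(\theta_0)$ lie in $[1/C_0,C_0]$. In case (M), $p=d$ and $A$ is symmetric and positive definite.
\item[\textbf{C.3}] Let $\kappa$ be the supremum of $\|\Cov(m_x-m_{x'},m_{x''})\|$ over $x,x',x''\in K$ with $|x-x'|\le1$. Then
$$\Delta:=d\,(\kappa+n^{-1/2})\le n^{-\varepsilon}.$$
\end{itemize}

Under \eqref{holder} we have $\kappa\le C_0n^{-\gamma/2}$, so C.3 holds when $d\le n^{\gamma/2-2\varepsilon}$. We will often use the bound
\begin{equation}\label{tail}
\Pr\{|S(x)-ES(x)|^2>u\}\le e^{-cu}\qquad(Cd\le u\le n,\ x\in K),
\end{equation}
which follows from C.1, Bernstein's inequality and a net of the sphere. By C.2, $|ES(x)|\le C|x|$ on $K$.

\begin{remark}\label{compare}
Compared with conditions ZE.0--ZE.3 of \cite{BC}, we drop the entropy and envelope conditions and weaken the growth condition. On the other hand, we ask for sub-exponential marginals and a nondegenerate variance. We bound the variation of the Jacobian by a constant, where \cite{BC} allows $O(\sqrt d)$. We also impose continuity between any two points of $K$, and not only at $\theta_0$.
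\end{remark}

\begin{remark}
In case (Z), restriction to $K$ is harmless under identification. Suppose that the parameter space has radius at most $n^{C_0}$, and that on all of it the tail bound of C.1 holds and $|Pm(\cdot,\theta)|\ge(|\theta-\theta_0|\wedge1)/C_0$. Bernstein's inequality in the direction of $ES(x)$ gives $Ee^{Q(x)}\le2e^{-c(|x|^2\wedge n)}$, so $E\int_{K^c}e^Q\le e^{-cr^2}$. Applying \eqref{tail} on $B(0,\sqrt d)$ shows that $\int_Ke^Q\ge\exp(-d\log^{4/3}n)$ except with negligible probability. Hence the mass outside $K$ is negligible.
\end{remark}

\textbf{The problem of the paper.} For $\beta\in[0,1]$ define the density
$$\pi_\beta(x)=Z_\beta^{-1}\exp\{\beta Q(x)-(1-\beta)|x-\bar x|^2/2\}\,1_K(x).$$
The quasi-posterior is $\pi=\pi_1$, and $\pi_0$ can be sampled directly. Our tasks are:
\begin{itemize}
\item[\textbf{I.}] to bound the cost of sampling from $\pi$ and of integrating against it under C.1--C.3;
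\item[\textbf{II.}] to decide whether any algorithm can go substantially beyond C.3;
\item[\textbf{III.}] to decide whether tractability in this range can be attributed to asymptotic normality.
\end{itemize}

\section{The complexity of sampling using the Gaussian walk}

\subsection{Set-Up and Main Result}

The Gaussian walk for a density $\mu$ proposes $x'\sim N(x,\sigma^2I)$ and accepts with probability $\min\{1,\mu(x')/\mu(x)\}$. We use its lazy version, which stays in place with probability $1/2$, and we take
$$\sigma=\frac1{r\log n}=\frac1{\sqrt d\,\log^2n}.$$
The walk can be run in the original parameter without knowledge of $\theta_0$. With $\varphi_\sigma$ the $N(0,\sigma^2I)$ density, put
$$\cE_\mu(f)=\frac12\iint(f(x)-f(x'))^2\min\{\mu(x),\mu(x')\}\,\varphi_\sigma(x-x')\,dx\,dx' .$$
For an indicator function this is the ergodic flow of the non-lazy walk. Our conditions say nothing about sets of very small mass. We therefore prove a weak Poincar\'e inequality in the sense of R\"ockner and Wang \cite{RW}, which allows a small additive error.

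\begin{theorem}[Main Result]\label{main}
Assume C.1--C.3, in case (Z) or (M). There is a constant $C=C(C_0)$ with the following property. For every $b>0$, every $n\ge n_0(C_0,\varepsilon,b)$ and each $\beta\in[0,1]$, with probability at least $1-n^{-b}$,
\begin{equation}\label{wpi}
\Var_{\pi_\beta}(f)\le C\,d\log^4n\cdot\cE_{\pi_\beta}(f)+n^{-b}\|f\|_\infty^2
\end{equation}
holds simultaneously for all bounded measurable $f$.
\end{theorem}

\subsection{Proof of the Main Result}

\subsubsection{Outline of the Proof}

We write the target as $e^{R(x)}$ times a normal law. The remainder $R$ may have variance of order $\Delta\sqrt d$, which need not be small. After centering, however, the covariance between its values at two independent normal draws is only of order $\Delta$. Lemma \ref{replica} turns this fact into a bound in operator norm: the weight $e^R$ hardly changes the covariance matrix of a normal law. It may move the mean by many standard deviations. We remove that shift by working with the difference of two independent draws.

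The center of the normal law depends on the sample through $S(0)$, and conditioning on $S(0)$ destroys independence. Lemma \ref{cond} restores independence, at the price of complex weights. Lemma \ref{typ} combines the two results at a typical point of the target, and stochastic localization then gives \eqref{wpi}.

\subsubsection{A Moment Inequality}

Let $\cG$ be the class of averages of functions $a\cdot\tm_x$, where $x\in K$, $a\in\CC^p$ and $|a|\prec\sqrt d$. Its members are centered and satisfy $\|g\|_{\psi_1}\prec\sqrt d$. The class is closed under conjugation and under sums of boundedly many terms. Define the seminorm $[h]=\sqrt d\,\sup_{x\in K}|P(h\,\tm_x)|$. Then
\begin{equation}\label{dual}
|P(hg)|\prec[h]\quad\text{and}\quad\|h\|_2^2\prec[h]\qquad(g,h\in\cG).
\end{equation}
For a centered complex function $g$ with $\|g\|_{\psi_1}\le c\sqrt n$, Taylor's formula gives
\begin{equation}\label{taylor}
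\Lambda(g):=n\log Pe^{g/\sqrt n}=\frac{Pg^2}2+\frac{Pg^3}{6\sqrt n}+O\Big(\frac{\|g\|_{\psi_1}^4}n\Big).
\end{equation}
For a function $\Psi$ of the sample, put $E_g\Psi=E[\Psi e^{\GG g}]/Ee^{\GG g}$. This is integration against a complex product measure of total mass one.

Let $\omega$ be a standard normal vector of any dimension, and write $\av\cdot$ for the average over $\omega$. A nonrandom family $(h_\omega,D_\omega)\in\cG\times\RR$ is \emph{admissible} if, uniformly in $\omega$ and $\omega'$,
\begin{equation}\label{adm}
\begin{gathered}
[h_\omega-h_{\omega'}]+|D_\omega-D_{\omega'}|\prec\Delta(1+|\omega-\omega'|),\\
[h_\omega]+|D_\omega|\prec\Delta\sqrt d,\qquad[\av h]+|\av D|\prec\Delta .
\end{gathered}
\end{equation}
An \emph{odd vector} for the family is a standard normal vector $\eta$ of dimension at most $d$, linear in $\omega$, for which some orthogonal involution $\iota$ satisfies $\eta(\iota\omega)=-\eta(\omega)$ and $h_{\iota\omega}=h_\omega$. Put
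$$v=\tfrac12\av{Ph_\omega^2},\qquad L_\omega=\exp(\GG h_\omega+D_\omega-v),\qquad\cM=\av{\eta\eta'(L_\omega-1)} .$$
We can always append to $\omega$ a dummy coordinate and take it as $\eta$. In that case $\cM=\av L-1$.

\begin{lemma}\label{replica}
Under C.1--C.3, for every admissible family and every $g\in\cG$:

(a) the function $\omega\mapsto\log E_gL_\omega$ has $\psi_2$-norm $\prec\Delta$;

(b) for every odd vector and every fixed $k\ge1$, we have $|E_g\tr\cM^k|\prec d\,\Delta^{k/2}$.
\end{lemma}

\subsubsection{Conditioning on the Center}

Let $T=r\log^2n$ and $\tau=T/\sqrt n$. Let $\xi^*\sim N(0,\tau^2I_p)$ be independent of the sample, and put $\hat S=S(0)+\xi^*$. This noise is used only in the proof.

\begin{lemma}\label{cond}
Under C.1--C.3, for each $|y|\le r$ there is a complex measure $\varpi$ on $\{w\in\CC^p:|w|\le2T\}$, of total variation at most $2$, such that
$$E[e^{\GG G}\mid\hat S=y]=\int E_{w\cdot\xi}[e^{\GG G}]\,\varpi(dw)+O(e^{-cT^2})$$
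uniformly over centered complex functions $G$ with $\|G\|_{\psi_1}\le r\log n$.
\end{lemma}

By \eqref{tail}, $|\hat S|\le\sqrt d\log^{2/3}n$ except with negligible probability. Fix $\beta$ and such a value $\hat S=y$. Write $ES(x)=Ax+\rho(x)$. By C.2, $|\rho|\prec d/\sqrt n$ and $\|\nabla\rho\|\prec\sqrt{d/n}$ on $K$. We have
$$S(x)+\xi^*=y+Ax+\rho(x)+\GG(\tm_x-\xi).$$
Replace $S$ by $S+\xi^*$ in the definition of $\pi_\beta$. Let $\zeta\sim N(0,I_p)$, and recall that $e^{-\beta|a|^2/2}=E_\zeta e^{i\sqrt\beta\,\zeta\cdot a}$ for real $a$. The resulting measure on $K$ is proportional to $e^{R(x)}\Gamma(dx)$, where
$$e^{R(x)}=E_\zeta\exp\{\GG h(x,\zeta)+D(x)\},\qquad\Gamma(dx)\propto e^{-\beta q(x)-(1-\beta)|x-\bar x|^2/2}\,dx .$$
In case (Z), $q(x)=|y+Ax|^2/2$ and
$$h(x,\zeta)=\{-\beta(y+ES(x))+i\sqrt\beta\,\zeta\}\cdot(\tm_x-\xi),\qquad D(x)=-\beta\{y+Ax+\rho(x)/2\}\cdot\rho(x).$$
In case (M), $q(x)=x\cdot y+x'Ax/2$ and
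$$h(x,\zeta)=-\beta\int_0^1x\cdot(\tm_{tx}-\xi)\,dt,\qquad D(x)=-\beta\int_0^1x\cdot\rho(tx)\,dt .$$
In both cases $\Gamma$ is a normal law on $\RR^d$. Its precision matrix $J$ has eigenvalues in an interval $[c_0,C]$, and its mean has norm $o(r)$. Hence $\Gamma(K^c)\le e^{-cr^2}$. Extend $h$, $D$ and $R$ to $\RR^d$ by projecting $x$ onto $K$, and define the probability measure
$$\mu(dx)\propto e^{R(x)}\Gamma(dx)\quad\text{on }\RR^d .$$

Since $K$ is convex, $\|\Cov(m_x-m_{x'},m_{x''})\|\le\kappa(1+|x-x'|)$ on $K$. The coefficient vectors in $h$ have norm $O(r)$ when $|\zeta|\le r$, and they are $O(1)$-Lipschitz in $(x,\zeta)$. Also $|\nabla D|\prec d/\sqrt n$ on $K$. Therefore, for $|\zeta|,|\zeta'|\le r$,
\begin{equation}\label{hD}
\begin{gathered}
[h(x,\zeta)-h(x',\zeta')]+|D(x)-D(x')|\prec\Delta(1+|x-x'|+|\zeta-\zeta'|),\\
[h(x,\zeta)]+|D(x)|\prec\Delta\sqrt d .
\end{gathered}
\end{equation}
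We use three kinds of families.
\begin{itemize}
\item[\textbf{F.1}] Given a normal law $\Gamma'=N(x_*,\Sigma)$ with $\|\Sigma\|\le1/c_0$, let $\omega=(z,\zeta)$ and $x=x_*+\Sigma^{1/2}z$. Take $h_\omega=h(x,\zeta)-\int h(\cdot,0)\,d\Gamma'$ and $D_\omega=D(x)-\int D\,d\Gamma'$, with a dummy $\eta$.
\item[\textbf{F.2}] Take the sum of two copies of F.1, with $\omega=(z_1,\zeta_1,z_2,\zeta_2)$. Here $\eta=(z_1-z_2)/\sqrt2$, and $\iota$ exchanges the copies.
\item[\textbf{F.3}] Given $x,x'$ with $|x-x'|\le1$, let $\omega=\zeta$. Take $h_\omega=h(x',\zeta)-h(x,0)$ and $D_\omega=D(x')-D(x)$, with a dummy $\eta$.
\end{itemize}
By \eqref{hD}, each family becomes admissible when every $\zeta$ is \emph{truncated}, that is, projected onto $B(0,r)$. We compute $v$ from the truncated family; it is real by the symmetry of $\zeta$. We compute $L$ and $\cM$ without truncation, so that they involve $e^R$ exactly. Then $\cM$ is real and symmetric.

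\begin{lemma}\label{typ}
Assume C.1--C.3. Given the sample and $\xi^*$, draw $x\sim\mu$. Choose a family of kind F.1, F.2 or F.3 as a function of $y$, $x$ and independent auxiliary randomness only. Then the average of
$$(1+|x|^2)\,1\{\|\cM\|>\Delta^{1/4}\}$$
over $x$ and the auxiliary randomness is negligible. The mass $\mu(K^c)$ is also negligible.
\end{lemma}

The last lemma is a crude bound on the size of the criterion. Put $\ell=\lceil d\log^3n\rceil$ and $W=\{x\in K:|Q(x)|>\ell\}$.

\begin{lemma}\label{crude}
Under C.1--C.3, the quantity $\sup_\beta Z_\beta^{-1}\int_We^{\max(Q,0)}\,dx$ is negligible. In particular, so is $\sup_\beta\pi_\beta(W)$.
\end{lemma}

\subsubsection{Proof of Theorem \ref{main}}

In Steps 1--3 all expectations are conditional on the sample and on $\xi^*$. Let $\|f\|_\infty\le1$. The negligible terms below do not depend on $f$.

\emph{Step 1. Localization.} Let $x\sim\mu$ and $X_t=tx+B_t$, where $B$ is an independent Brownian motion. The law of $x$ given $X_t$ is $\mu_t\propto e^R\,\Gamma_t$. Here $\Gamma_t$ is normal with covariance $(J+tI)^{-1}$ and is determined by $y$, $t$ and $X_t$. Put $V(t)=E\Var_{\mu_t}(f)$. The standard localization identity \cite{Eldan,CE} states that $d\mu_t(f)=\Cov_{\mu_t}(f,x)\cdot d\tilde B_t$ for a Brownian motion $\tilde B$. Hence
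$$V'(t)=-E|\Cov_{\mu_t}(f,x)|^2\ge-E\big[\|\Cov(\mu_t)\|\Var_{\mu_t}(f)\big].$$

Let $\cM_1$ and $\cM_2$ belong to the families F.1 and F.2 with $\Gamma'=\Gamma_t$. Since F.1 is centered, the constant $v$ of F.2 is twice that of F.1. For two independent draws $z_1,z_2$ from any law, the expectation of $\eta\eta'$ is the covariance of that law. Therefore
$$I+\cM_2=(1+\cM_1)^2\,(J+tI)^{1/2}\Cov(\mu_t)\,(J+tI)^{1/2}.$$
Let $\mathcal B_t$ be the event that $|\cM_1|$ or $\|\cM_2\|$ exceeds $\Delta^{1/4}$. Outside $\mathcal B_t$ we have $\|\Cov(\mu_t)\|\le(1+4\Delta^{1/4})/(c_0+t)$. On $\mathcal B_t$ we use $\|\Cov(\mu_t)\|\le E[|x|^2\mid X_t]$. Thus
$$V'(t)\ge-\frac{1+4\Delta^{1/4}}{c_0+t}\,V(t)-E[|x|^21_{\mathcal B_t}].$$
Put $t_1=2/\sigma^2\le n$. By Lemma \ref{typ}, with a uniform time included in the auxiliary randomness, the integral of the last term over $[0,t_1]$ is negligible. Since $\Delta^{1/4}\log n\to0$, Gronwall's inequality gives
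\begin{equation}\label{loc}
\Var_\mu(f)\le C\sigma^{-2}V(t_1)+\text{negligible}.
\end{equation}

\emph{Step 2. Acceptance.} Let $x\sim\mu$ and $x'=x+\sigma z$, with $z$ standard normal. We claim that $\mu(x')\ge2c_1\mu(x)$ except with negligible probability, for some $c_1=c_1(C_0)>0$.

Let $x_\Gamma$ be the mean of $\Gamma$. Except with negligible probability, $x\in K$, $|z|\le r$ and $|z'J(x-x_\Gamma)|\le Cr\log n$. Then $|x-x'|\le1$, and the log-density of $\Gamma$ changes by $O(1)$ between $x$ and $x'$. For the family F.3,
$$1+\cM=\exp\{R(x')-\GG h(x,0)-D(x)-v(x,x')\}.$$
Apply Lemma \ref{typ} to the pairs $(x,x')$ and $(x,x)$. By \eqref{dual} and \eqref{hD}, $|v(x,x')-v(x,x)|\prec\Delta$. Hence $|R(x')-R(x)|\le1$ except with negligible probability, which proves the claim.

\emph{Step 3. Comparison with the walk.} Put $\varphi=\varphi_{\sigma/\sqrt2}$ and $X=X_{t_1}/t_1$. Then $X-x$ has density $\varphi$, and $X$ has density $\mu*\varphi$. If $(\mu*\varphi)(X)<c_1\mu(x)$, then by Markov's inequality a further step with density $\varphi$ leads, with probability at least $1/2$, to a point where $\mu<2c_1\mu(x)$. The two steps together form a proposal of the walk. By Step 2, therefore, $(\mu*\varphi)(X)\ge c_1\mu(x)$ except with negligible probability.

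Let $x''$ be a conditionally independent copy of $x$ given $X$, so that $V(t_1)=\frac12E(f(x)-f(x''))^2$. The triple $(x,X,x'')$ has density
$$\frac{\mu(x)\mu(x'')}{(\mu*\varphi)(X)}\,\varphi(X-x)\,\varphi(X-x'').$$
Outside a set of negligible probability, the fraction is at most $\min\{\mu(x),\mu(x'')\}/c_1$. Integrating over $X$ gives $V(t_1)\le\cE_\mu(f)/c_1+\text{negligible}$. Together with \eqref{loc}, this proves \eqref{wpi} for $\mu$.

\emph{Step 4. Removing the noise.} On $K$, the density $\mu$ is proportional to $e^{-\beta\xi^*\cdot s}\pi_\beta$, where $s(x)=S(x)$ in case (Z) and $s(x)=x$ in case (M). Put $K_1=\{x\in K\setminus W:|\xi^*\cdot s(x)|\le1\}$. We claim that
$$\int_{K\setminus K_1}(1+e^{-\beta\xi^*\cdot s})\,d\pi_\beta$$
is negligible. To see this, average over $\xi^*$. On $K\setminus W$, the variable $\xi^*\cdot s(x)$ is centered normal with standard deviation $\prec d/\sqrt n\le n^{-\varepsilon}$. On $W$ we have $E_{\xi^*}e^{\beta Q-\beta\xi^*\cdot s}\le2e^{\max(Q,0)}$, and Lemma \ref{crude} applies.

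Since $\mu(K^c)$ is negligible, both $\mu$ and $\pi_\beta$ give negligible mass to the complement of $K_1$. On $K_1$ their ratio lies between two absolute constants. Extend $f$ by zero outside $K$. Up to negligible terms,
$$\Var_{\pi_\beta}(f)\le\int(f-\mu(f))^2\,d\pi_\beta\le C\Var_\mu(f),\qquad\cE_\mu(f)\le C\,\cE_{\pi_\beta}(f).$$
This proves \eqref{wpi}. That statement does not involve $\xi^*$, so it holds with the stated probability over the sample alone. \qed

\section{The complexity of burn-in and Monte Carlo integration}

A law is $M$-\emph{warm} for $\pi$ if its density with respect to $\pi$ is at most $M$. By Theorem \ref{noclt} below, normal laws may all be nearly singular to $\pi$, so we obtain a warm start by annealing. The \emph{annealed burn-in} draws a point from $\pi_0$. For $j=1,\dots,\ell$ it then makes $\lceil C_b\,d\log^5n\rceil$ steps of the walk for $\pi_{j/\ell}$.

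\begin{theorem}[Complexity of Sampling and Integration]\label{int}
Assume C.1--C.3, in case (Z) or (M), and fix $b>0$. For a suitable $C_b$ and all large $n$, the following statements hold, conditionally on the sample, with probability at least $1-n^{-b}$.

(a) From any $M$-warm start, the law of the walk for $\pi$ after $N$ steps is within total variation distance $\sqrt M\exp\{-cN/(d\log^4n)\}+Mn^{-b}$ of $\pi$.

(b) The annealed burn-in uses $O(d^2\log^8n)$ evaluations, and its output is within total variation distance $n^{-b}$ of $\pi$.

(c) If $x_1,\dots,x_N$ are the next states of the walk for $\pi$, then for every bounded $f$,
$$E\Big(\frac1N\sum_{j=1}^Nf(x_j)-\int f\,d\pi\Big)^2\le\frac{C\,d\log^4n}N\Var_\pi(f)+n^{-b}\|f\|_\infty^2 .$$
\end{theorem}

\begin{remark}
For $f(x)=a\cdot x$ with $|a|=1$ we have $\cE_\pi(f)\le\sigma^2/2$, so \eqref{wpi} gives $\Var_\pi(f)\le C$. Hence $O(d\,\delta^{-2}\log^4n)$ steps after the burn-in compute each coordinate of the quasi-Bayesian estimator with root mean square error $\delta/\sqrt n$. This holds for any $\delta$ that is at least a fixed negative power of $n$.
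\end{remark}

\section{The limits of computation and of the central limit theorem}

In this section we consider case (Z) with $\theta_0=0$ and $\bar x=0$. A \emph{black-box algorithm} may be adaptive and randomized, and it knows $P$, $\theta_0$ and the sample. It learns about $m$ only through queries. A query at any $\theta\in\RR^d$ returns the whole function $m(\cdot,\theta)$.

\begin{theorem}[Lower Bound]\label{lower}
Fix $\gamma\in(0,1]$ and $\varepsilon>0$, and let $n^{\gamma/2+\varepsilon}\le d\le n/\log^2n$. Put $H=(dn^{-\gamma/2})^{1/(2-\gamma)}$. There is a family of models with $p=d$, satisfying C.1, C.2 and \eqref{holder} with an absolute $C_0$, that has the following property. For every black-box algorithm making at most $\exp(cH^2)$ queries, there is a model in the family under which, with probability $1-o(1)$:

(a) the law of the output given the sample is at total variation distance $1-o(1)$ from $\pi$;

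(b) the output is at distance at least $cH$ from $\int x\,d\pi$.
\end{theorem}

Theorems \ref{int} and \ref{lower} show that $\gamma/2$ is the critical exponent for the class. Below it the simplest walk runs in polynomial time, and above it no black-box method does. The lower bound is a worst-case statement, so particular models may remain tractable in higher dimensions.

\begin{theorem}[Failure of the CLT]\label{noclt}
Fix $\gamma\in(0,1]$ and $\varepsilon>0$, and let $n^{\gamma/(2+\gamma)+\varepsilon}\le d\le n^{\gamma/2-\varepsilon}$. There is a model satisfying C.1, C.2 and \eqref{holder} with an absolute $C_0$, and hence C.3 with $\varepsilon/2$, in which
$$\inf_{a,\Sigma}\|\pi-N(a,\Sigma)\|_{TV}\to1\quad\text{in probability}.$$
\end{theorem}

\section{Applications}

Condition C.3 follows from continuity in the mean. Suppose that C.1 holds and that, for all unit vectors $a$,
\begin{equation}\label{mean}
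P\,|a\cdot\{m(\cdot,\theta)-m(\cdot,\theta')\}|\le C|\theta-\theta'|^\gamma .
\end{equation}
Truncating the second factor of the covariance at $C\log n$ gives $\kappa\le Cn^{-\gamma/2}\log n$. Thus C.3 holds for $d\le n^{\gamma/2-2\varepsilon}$. A jump that occurs with probability $O(|\theta-\theta'|)$ has exponent $1/2$ in mean square, which is the exponent used in \cite{BC}. In \eqref{mean} it has exponent $1$.

\subsection{Z-Estimation}

\emph{Quantile models with endogeneity.} Let $m=(\alpha-1\{Y\le q(X,\theta)\})Z$. Suppose that $Y$ has a bounded density given $(X,Z)$, that the one-dimensional marginals of $Z$ are uniformly sub-exponential, and that $\|q(X,\theta)-q(X,\theta')\|_2\le C|\theta-\theta'|$. Conditioning on $(X,Z)$ and using the Cauchy--Schwarz inequality gives \eqref{mean} with $\gamma=1$. So under C.1--C.2, Theorem \ref{int} applies for $d\le n^{1/2-\varepsilon}$, whatever the form of $q$.

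Suppose further that $q=X'\theta$, that $X$ has uniformly sub-exponential marginals, and that the conditional density is uniformly Lipschitz. The Jacobian $-E[f_{Y|X,Z}(X'\theta)ZX']$ is then Lipschitz. For a correctly specified model with $O(d)$ instruments, C.1--C.2 reduce to the two nondegeneracy conditions.

\emph{Simulated moments.} A frequency simulator \cite{McF,PP} uses $m=(Y-Y^*(X,e,\theta))Z$. Here $Y$ and $Y^*$ are the observed and simulated indicators of a choice, and the simulation draw $e$ is part of $U$. Suppose that, given $(X,Z)$, the simulated choice changes between $\theta$ and $\theta'$ with a probability whose $L^2$ norm is $O(|\theta-\theta'|)$. With $Z$ as above, \eqref{mean} again holds with $\gamma=1$. The geometry of the discontinuities plays no role.

\subsection{M-Estimation}

Case (M) applies to a loss whose score satisfies C.1, C.2 and \eqref{mean}. The sample loss need not be convex and the score need not be continuous. In particular, for flat-prior posteriors whose scores satisfy these conditions with $\gamma=1$, Theorem \ref{int} holds for $d\le n^{1/2-\varepsilon}$, whether or not the likelihood is correctly specified. We do not claim that this exponent is sharp in case (M).

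\section{Conclusion}

For the Z-estimation problems studied here, tractability is governed by the number $d\kappa$: the dimension times the oscillation of the covariance over a distance $n^{-1/2}$. Under our regularity conditions, if this number and $d/\sqrt n$ are polynomially small, the Gaussian walk is as fast after the burn-in as it is on a normal target, up to logarithmic factors. If it is polynomially large, the mass of the quasi-posterior can be hidden from every black-box algorithm. We have not determined the behavior within a factor $n^{o(1)}$ of the threshold. As in \cite{BC}, the problem of finding the approximate support lies outside the analysis.

\appendix
\section{Proofs of Other Results}

\noindent\textbf{Proof of Lemma \ref{replica}.} Put $\delta=\sqrt\Delta$. Then $n^{-1/4}\sqrt d\le\delta\le n^{-\varepsilon/2}$. All $\psi_2$-norms refer to the normal variables $\omega$.

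\emph{Step 1. Concentration, and proof of (a).} Suppose that a real function $\Phi$ satisfies $|\Phi(\omega)-\Phi(\omega')|\le a(1+|\omega-\omega'|)$. The function $\inf_{\omega'}\{\Phi(\omega')+a|\omega-\omega'|\}$ is $a$-Lipschitz and lies within $a$ of $\Phi$. Gaussian concentration therefore gives $\|\Phi-\av\Phi\|_{\psi_2}\le Ca$. By \eqref{dual} and \eqref{adm},
\begin{equation}\label{L2}
\|h_\omega-h_{\omega'}\|_2\prec\delta(1+|\omega-\omega'|),\qquad\|\av h\|_2\prec\delta,\qquad\|h_\omega\|_2^2\prec\Delta\sqrt d .
\end{equation}
Hence, for a fixed function $u$,
\begin{equation}\label{lin}
\|P(h_\omega u)\|_{\psi_2}\prec\delta\|u\|_2,\qquad\text{and}\qquad\|P(h_\omega u)\|_{\psi_2}\prec\Delta\ \text{ if }u\in\cG .
\end{equation}
Write $h=h_\omega$. By \eqref{taylor}, $\log E_gL_\omega=\Lambda(g+h)-\Lambda(g)+D_\omega-v$ equals
$$P(gh)+\Big(\frac{Ph^2}2-v\Big)+D_\omega+\frac{P(g^2h)}{2\sqrt n}+\frac{P\{(3g+h)h^2\}}{6\sqrt n},$$
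up to an error $\prec d^2/n$. The first and fourth terms have $\psi_2$-norm $\prec\Delta$ by \eqref{lin}, since $\|g^2\|_2\prec d$. The second and third have $\psi_2$-norm $\prec\Delta$ by concentration, since $|Ph_\omega^2-Ph_{\omega'}^2|\prec[h_\omega-h_{\omega'}]$. In the last term, truncate $3g+h$ at $\sqrt d(\log n)^C$. This shows that the term is $\prec(\sqrt d\,\|h\|_2^2+1)/\sqrt n\prec\Delta$, which proves (a).

\emph{Step 2. Expansion into blocks.} Let $\chi=e^{g/\sqrt n}/Pe^{g/\sqrt n}$, so that $E_g$ integrates against $(\chi P)^{\otimes n}$. Put
$$f_\omega=\frac{e^{h_\omega/\sqrt n}}{P(\chi e^{h_\omega/\sqrt n})}-1,\qquad F_\omega=\sqrt n\,f_\omega,\qquad\lambda_\omega=E_gL_\omega .$$
Then $P(\chi f_\omega)=0$ and $L_\omega=\lambda_\omega\prod_i(1+f_\omega(U_i))$. The denominator in $f_\omega$ differs from $1$ by an amount $\prec d/n$. For every fixed $s$, uniformly in $\omega$, Taylor's formula thus gives
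\begin{equation}\label{Fh}
\|\chi-1\|_s+\|f_\omega\|_s\prec\sqrt{d/n},\qquad\|F_\omega-h_\omega\|_s+\|\chi F_\omega-h_\omega\|_s\prec\Delta .
\end{equation}

Take independent copies $\omega_1,\dots,\omega_k$ of $\omega$, and abbreviate $\lambda_a=\lambda_{\omega_a}$, and similarly for $\eta$, $h$, $f$ and $F$. A \emph{block} is a subset $B\subset\{1,\dots,k\}$ with $|B|\ge2$. Its weight is $c_B=nP(\chi\prod_{a\in B}f_a)$. Expand $\prod_a(L_{\omega_a}-1)$ in the variables $f_a(U_i)$. In a given monomial, associate with each observation $i$ the set of indices $a$ for which $f_a(U_i)$ occurs. The monomial has $E_g$-expectation zero unless each of these sets is empty or a block. Therefore
\begin{equation}\label{exp}
E_g\tr\cM^k=\sum_{j=0}^n\binom nj\frac1{n^j}\sum_{B_1,\dots,B_j}\Big\langle\tr(\eta_1\eta_1'\cdots\eta_k\eta_k')\prod_{l=1}^jc_{B_l}\prod_{a=1}^k\lambda_a^*\Big\rangle .
\end{equation}
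Here $\lambda_a^*=\lambda_a$ if $a$ lies in some $B_l$, and $\lambda_a^*=\lambda_a-1$ otherwise.

\emph{Step 3. Terms with many blocks.} We claim that $\|c_B\|_{\psi_2}\prec\delta$. For $B=\{1,2\}$,
$$c_B=P(h_1h_2)+P\{h_1(\chi F_2-h_2)\}+P\{h_2\,\chi(F_1-h_1)\}+P\{\chi(F_1-h_1)(F_2-h_2)\}.$$
Apply \eqref{lin} to each of the first three terms, conditionally on one copy, and use \eqref{Fh}. The last term is $\prec\Delta^2$. For $|B|\ge3$ and $a\in B$, we have $c_B=P(F_au)$, where $u$ depends only on the other copies and $\|u\|_2\prec d/\sqrt n$. Again \eqref{lin} and \eqref{Fh} apply. This proves the claim.

Put $\Xi=\sum_B|c_B|$. The terms of \eqref{exp} with $j>j_0$ contribute at most
$$\Big\langle\Xi^{j_0}e^{\Xi}\prod_a|\eta_a|^2(1+|\lambda_a|)\Big\rangle\prec d^k\delta^{j_0},$$
by H\"older's inequality and (a). Choose $j_0=j_0(k,\varepsilon)$ so that $d^k\delta^{j_0}\le\delta^k$. A bounded number of terms remain.

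\emph{Step 4. Weak norms of tensor powers.} For a function $Y(\omega)$ with values in a Hilbert space, let $\|Y\|_w^2$ be the supremum of $\av{|(\Theta,Y)|^2}$ over unit vectors $\Theta$. If $\Theta$ is a tensor and $\Theta(Y)$ denotes its contraction with $Y$ in some of its factors, expansion in an orthonormal basis of the other factors gives
\begin{equation}\label{contr}
\av{\|\Theta(Y)\|^2}\le\|\Theta\|^2\,\|Y\|_w^2,
\end{equation}
with Hilbert space norms on the tensors. In particular, $\|Y\otimes Y'\|_w\le\|Y\|_w\sup_\omega\|Y'\|$. Regard $F$ as a function with values in $L^2(P)$. We claim that, for every fixed $j\ge0$,
\begin{equation}\label{weak}
\|\eta\otimes F^{\otimes j}\|_w\prec\delta^j .
\end{equation}

The number $\|h^{\otimes j}\|_w^2$ is the operator norm of the second moment operator of $h^{\otimes j}$. It is at most the Hilbert--Schmidt norm $\av{|P(h_1\bar h_2)|^{2j}}^{1/2}$ of that operator, which is $\prec\Delta^j$ by \eqref{lin}. Thus $\|h^{\otimes j}\|_w\prec\delta^j$.

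By \eqref{L2}, the restriction of $h$ to a maximal $1$-separated set has Lipschitz constant $\prec\delta$. Extend this restriction by Kirszbraun's theorem, and average the extension with its composition with $\iota$. We obtain an $\iota$-invariant map $h^\circ$ with Lipschitz constant $\prec\delta$ and with $\sup_\omega\|h^\circ-h\|_2\prec\delta$. Expanding the tensor power and using \eqref{contr} gives $\|(h^\circ)^{\otimes j}\|_w\prec\delta^j$.

The function $(\Theta,\eta\otimes(h^\circ)^{\otimes j})$ is odd under $\iota$, so it has mean zero. The Gaussian Poincar\'e inequality, the product rule and \eqref{contr} give
$$\|\eta\otimes(h^\circ)^{\otimes j}\|_w\prec\|(h^\circ)^{\otimes j}\|_w+\delta\,\|\eta\otimes(h^\circ)^{\otimes(j-1)}\|_w .$$
Since $\|\eta\|_w=1$, induction bounds the left side by $\delta^j$ in the sense of $\prec$. Finally, $\sup_\omega\|F-h^\circ\|_2\prec\delta$ by \eqref{Fh}, and one more expansion proves \eqref{weak}.

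\emph{Step 5. Terms with few blocks.} Fix $B_1,\dots,B_j$ with $j\le j_0$. Write
$$c_B=P\Big(F_{\min B}\cdot\prod_{a\in B,\ \min B<a<\max B}f_a\cdot\chi F_{\max B}\Big).$$
In this formula, set $\chi$ to zero where $|\chi|>2$, and set each middle factor $f_a$ to zero where $|f_a|>\delta$. Also set $\lambda_a^*$ to zero where $|\lambda_a-1|>\delta$. By \eqref{Fh} and (a), the excluded sets have negligible probability. All the factors have polynomially bounded moments, so the term in \eqref{exp} changes by a negligible amount.

For $0\le a\le k$, let $\mathcal H_a$ be the tensor product of the complexified space of $\eta$ with one copy of $L^2(P)$ for each $l$ such that $\min B_l\le a<\max B_l$. For a given $\omega$, map $\mathcal H_{a-1}$ to $\mathcal H_a$ by three operations.
\begin{itemize}
\item[(i)] Contract the first factor with $\eta$. Contract with $\chi F_\omega$ each factor $l$ for which $a=\max B_l$.
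\item[(ii)] Multiply by the truncated $f_\omega$ in each factor $l$ for which $a$ is a middle element of $B_l$.
\item[(iii)] Insert $\eta$ as the first factor. Insert $F_\omega$ as factor $l$ whenever $a=\min B_l$.
\end{itemize}
Let $\mathcal T_a$ be the average over $\omega=\omega_a$ of this map, multiplied by the truncated $\lambda_a^*$. By construction, the truncated term of \eqref{exp} equals the trace of $\mathcal T_k\cdots\mathcal T_1$ on $\mathcal H_0=\mathcal H_k$. This space has dimension at most $d$.

Suppose that $j_1$, $j_2$ and $j_3$ blocks take part in (i), (ii) and (iii). By \eqref{contr} and \eqref{weak}, operation (i) applied to a unit vector has mean square norm $\prec\delta^{2j_1}$. Likewise, the adjoint of (iii) applied to a unit vector has mean square norm $\prec\delta^{2j_3}$. Operation (ii) has norm at most $\delta^{j_2}$ for every $\omega$. The Cauchy--Schwarz inequality in $\omega$ gives
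$$\|\mathcal T_a\|\prec\delta^{j_1+j_2+j_3}\sup|\lambda_a^*|\prec\delta,$$
because $|\lambda_a^*|\le\delta$ when $a$ lies in no block. The trace is therefore $\prec d\,\delta^k$, which proves (b). \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{cond}.} Put $\Phi(w)=\Lambda(w\cdot\xi)-w\cdot y+\tau^2w\cdot w/2$. For real $u$ with $|u|\le c\sqrt n$, consider the law proportional to $e^{u\cdot\xi/\sqrt n}P$. Under it, $\xi$ has uniformly sub-exponential marginals, and its covariance is $P\xi\xi'+O(|u|/\sqrt n)$ in operator norm. So the Hessian of $\Phi$ has eigenvalues in $[c,C]$ on this ball. Since $\nabla\Phi(0)=-y$, there is a real critical point $u$ with $|u|\le Cr$. Let $\Sigma$ be the Hessian at $u$.

Apply Fourier inversion to the density of $\xi^*$ and shift the contour to $w=u+it$. This gives $E[e^{\GG G}\mid\hat S=y]=I(G)/I(0)$, where
$$I(G)=\int_{\RR^p}\big(Pe^{(G+w\cdot\xi)/\sqrt n}\big)^n\,e^{-w\cdot y+\tau^2w\cdot w/2}\,dt .$$

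The function $g=G+w\cdot\xi$ satisfies $\|\mathrm{Re}\,g\|_{\psi_1}=o(T)$. For $|t|>T$ it also satisfies $\|\mathrm{Im}\,g\|_2\ge c|t|$ and $\|g\|_{\psi_1}\le C|t|$. For a small constant $c_2$ and $T<|t|\le c_2\sqrt n$, formula \eqref{taylor} therefore bounds the modulus of the integrand by $e^{-c|t|^2}$. For $|t|>c_2\sqrt n$ the modulus is at most $e^{o(T^2)-\tau^2|t|^2/2}$. Since $\tau^2n=T^2$ and $p\log(1/\tau)=o(T^2)$, the region $|t|>T$ contributes $O(e^{-cT^2})$ to $I(G)$.

For $|t|\le T$, apply \eqref{taylor} under the tilted law:
$$\Phi(u+it)=\Phi(u)-t'\Sigma t/2-i\vartheta(t)+O(T^4/n).$$
Here $\vartheta$ is a real cubic form with $|\nabla\vartheta(t)|\le C|t|^2/\sqrt n$, and $T^4/n\to0$. Under $N(0,\Sigma^{-1})$, the form $\vartheta$ has mean zero. By the Poincar\'e inequality its variance is $O(d^2/n)=o(1)$. Hence both $\int_{|t|\le T}e^{\Phi}dt$ and $\int_{|t|\le T}|e^\Phi|dt$ equal $(1+o(1))I_0$, where
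$$I_0=e^{\Phi(u)}(2\pi)^{p/2}(\det\Sigma)^{-1/2}\ge e^{-Cr^2}.$$
In particular, $I(0)=(1+o(1))I_0$. On $|t|\le T$ the integrand of $I(G)$ is $e^{\Phi(w)}E_{w\cdot\xi}[e^{\GG G}]$. So we may take $\varpi=e^{\Phi(u+it)}1\{|t|\le T\}\,dt/I(0)$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{typ}.} Let $(h^0,D^0)$ be the family F.1 with $\Gamma'=\Gamma$. Write $L^0_{x,\zeta}$ for its weight, and put $L^0(x)=E_\zeta L^0_{x,\zeta}>0$. Then $\mu=L^0\Gamma/Z^0$, where $Z^0=\int L^0\,d\Gamma$.

Fix an even $k$. Fix also $x$ and the auxiliary randomness, so that the chosen family is nonrandom given $y$. The quantity $E[L^0(x)\tr\cM^k\mid\hat S=y]$ is an average, over $\zeta,\omega_1,\dots,\omega_k$, of a sum of $2^k$ terms $a\,E[e^{\GG G}\mid\hat S=y]$. Each $G$ is a sum of at most $k+1$ members of the families. Since the constants $D$ and $v$ are $\prec\Delta\sqrt d$, the coefficients satisfy $|a|\le e^{\sqrt d}\prod_j|\eta_j|^2$.

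The real part of $G$ does not involve the variables $\zeta$, and $[\mathrm{Re}\,G]\prec\Delta\sqrt d$. By \eqref{dual} and \eqref{taylor}, $|\Lambda(g+\mathrm{Re}\,G)-\Lambda(g)|\prec\Delta\sqrt d$ for $g\in\cG$. Lemma \ref{cond} then gives $E[|e^{\GG G}|\mid\hat S=y]\le3e^{\sqrt d}$. Since $\Pr(|\zeta|>r)\le e^{-r^2/4}$, we may truncate every $\zeta$ at a negligible cost.

After truncation, $\|G\|_{\psi_1}\le r\log n$. By Lemma \ref{cond}, up to a negligible error,
$$E[L^0(x)\tr\cM^k\mid\hat S=y]=\int E_\zeta\Big[E_{w\cdot\xi}[L^0_{x,\zeta}]\cdot E_{w\cdot\xi+h^0_{x,\zeta}}[\tr\cM^k]\Big]\varpi(dw),$$
with the truncated families on the right. By Lemma \ref{replica}(b), the second factor is $\prec d\Delta^{k/2}$ in modulus, uniformly. By Lemma \ref{replica}(a), the first factor has bounded mean square over $x\sim\Gamma$ and $\zeta$. Since $1\{\|\cM\|>\Delta^{1/4}\}\le\Delta^{-k/4}\tr\cM^k$, we obtain
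$$E\Big[Z^0\int(1+|x|^2)\,1\{\|\cM\|>\Delta^{1/4}\}\,d\mu\;\Big|\;\hat S=y\Big]\prec d^2\Delta^{k/4}.$$
This is negligible, because $k$ is arbitrary.

The same computation without the factor $L^0(x)$ gives $E[(Z^0-1)^k\mid\hat S=y]\prec d\Delta^{k/2}$. Hence $Z^0\ge1/2$ except with negligible probability. Without the factor $\tr\cM^k$, it gives $E[Z^0\mu(K^c)\mid\hat S=y]\le C\,\Gamma(K^c)^{1/2}+\text{negligible}$. All these bounds are uniform in $y$, and Markov's inequality completes the proof. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{crude}.} For a large constant $C_1$ and each $x\in K$,
$$E\big[e^{\max(Q(x),0)}1\{|Q(x)|>u\}\big]\le e^{-cu}\qquad(C_1r^2\le u\le\ell).$$
In case (Z) this follows from \eqref{tail}. In case (M), $|EQ(x)|\le Cr^2$, and \eqref{taylor} gives $Ee^{\pm2Q(x)}\le e^{Cr^2}$, which implies the bound.

Take $u=C_1r^2$. Except with negligible probability, $|Q|\le C_1r^2$ on at least half of $K$, and then $Z_\beta\ge\vol(K)e^{-Cr^2}$ for all $\beta$. Now take $u=\ell$. This gives $E\int_We^{\max(Q,0)}\le\vol(K)e^{-c\ell}$. The lemma follows because $\ell\ge r^2\log n$. \qed

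\medskip
\noindent\textbf{Proof of Theorem \ref{int}.} Apply Theorem \ref{main} to every $\beta=j/\ell$, with an exponent $b'$ much larger than $b$. Let $\mathsf P$ be the transition operator of the lazy walk. It is self-adjoint and $0\le\mathsf P\le I$. Hence $\Var(\mathsf Pf)\le\Var(f)-\cE(f)/2$. Since $\|\mathsf Pf\|_\infty\le\|f\|_\infty$, iterating \eqref{wpi} gives
\begin{equation}\label{decay}
\Var(\mathsf P^Nf)\le e^{-c\sigma^2N}\Var(f)+n^{-b'}\|f\|_\infty^2 .
\end{equation}
The density of an $M$-warm start has variance and supremum norm at most $M$. This proves (a), for each of the targets $\pi_{j/\ell}$.

For (b), put $\Psi=Q+|x-\bar x|^2/2$, so that $|\Psi|\le2\ell$ on $K\setminus W$. For $\beta'=\beta+1/\ell$ we have $\pi_\beta/\pi_{\beta'}=e^{-\Psi/\ell}/\pi_{\beta'}(e^{-\Psi/\ell})$. By Lemma \ref{crude}, this ratio is at most $2e^4$ on $K\setminus W$. Thus $\pi_\beta$ is within a negligible distance of a law that is $4e^4$-warm for $\pi_{\beta'}$. By (a), with $C_b$ large, each stage adds at most $n^{-b-2}$ to the total variation error. There are $\ell\le n$ stages.

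For (c), first start the walk from $\pi$. By \eqref{decay} and the Cauchy--Schwarz inequality, the autocovariance at lag $j$ is at most $e^{-c\sigma^2j/2}\Var_\pi(f)+n^{-b'/2}\|f\|_\infty^2$. Sum over the lags. Starting from the output of (b) instead adds at most $4n^{-b-1}\|f\|_\infty^2$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{lower}.} For a small absolute constant $c_3$, put
$$H_0=(c_3\,dn^{-\gamma/2})^{1/(2-\gamma)},\qquad a_0=(H_0/\sqrt n)^\gamma .$$
Then $c_3H\le H_0\le\sqrt{c_3d}$, $a_0\le1$ and $a_0d=H_0^2/c_3$. Also $H_0$ grows at least like a power of $n$.

\emph{Step 1. The models.} Let $\clip$ denote projection onto $[0,1]$. For a unit vector $u$, define
$$a_u(x)=a_0\clip\Big(\frac{u\cdot x}{H_0}-1\Big)\clip\Big(\frac{2|x|}{\sqrt d}-1\Big)\clip\Big(3-\frac{|x|}{\sqrt d}\Big),\qquad B_u(x)=a_u(x)\frac{xx'}{|x|^2},$$
with $B_u(0)=0$. This matrix vanishes outside the cap $\mathcal C_u=\{u\cdot x\ge H_0,\ |x|\le3\sqrt d\}$. Let $U\sim N(0,I_d)$ and
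$$m(U,\theta)=\theta-U-B_u(\sqrt n\,\theta)\,U .$$
Conditions C.1 and C.2 hold with $A=P\xi\xi'=I$. Moreover,
$$\|B_u(x)-B_u(x')\|\le Ca_0\min\{1,|x-x'|/H_0\}\le C(|x-x'|/\sqrt n)^\gamma,$$
which gives \eqref{holder}.

\emph{Step 2. The cap carries the mass.} Put $s=\GG U\sim N(0,I)$ and $z=x-s$. Then
$$Q(x)+\frac{|z|^2}2=a_u(x)\,\frac{x\cdot s}{|x|^2}\Big(x\cdot z-\frac{a_u(x)}2\,x\cdot s\Big).$$
With probability $1-o(1)$, we have $||s|^2-d|\le d/100$ and $|u\cdot s|\le H_0$. On this event consider the set of $z$ such that
$$||z|^2-d|\le d/100,\qquad|z\cdot s|\le d/100,\qquad u\cdot z\ge3H_0 .$$
On this set $a_u(x)=a_0$ and $Q(x)+|z|^2/2\ge a_0d/5=H_0^2/(5c_3)$. Its standard normal measure is at least $e^{-5H_0^2}-4e^{-cd}\ge e^{-5H_0^2}/2$, if $c_3$ is small. Outside $\mathcal C_u$ we have $Q(x)=-|z|^2/2$. For small $c_3$ it follows that $\pi(\mathcal C_u)\ge1-e^{-H_0^2}$. The mean $x_\pi$ of $\pi$ then satisfies $u\cdot x_\pi\ge3H_0/4$ and $|x_\pi|\le4\sqrt d$.

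\emph{Step 3. The cap cannot be found.} Draw $u$ uniformly from the sphere. Run the algorithm on the model $m=\theta-U$. Its queries and its output $\hat x$ are independent of $u$. For $|x|\le5\sqrt d$, the standard bound for spherical caps gives $\Pr(u\cdot x\ge H_0/2)\le e^{-H_0^2/200}$.

Suppose that there are at most $e^{H_0^2/400}$ queries. Then with probability $1-o(1)$ no query lies in $\mathcal C_u$, and either $|\hat x|>5\sqrt d$ or $u\cdot\hat x<H_0/2$. On this event the algorithm behaves identically under the model indexed by $u$. Its output then lies outside $\mathcal C_u$ and, by Step 2, at distance at least $H_0/4$ from $x_\pi$. Some fixed $u$ makes the probability of this event $1-o(1)$. This proves (b), and (a) follows by Markov's inequality. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{noclt}.} Put $M=\log n$ and $v=(d/n)^{\gamma/2}/M$. The restrictions on $d$ give $dv\to\infty$ and $dv^2\to0$. Let $\phi(x)=(\cos Mx_j,\sin Mx_j)_{j\le d}\in\RR^{2d}$, so that $|\phi|^2=d$. An observation consists of two vectors $s,s_1\in\RR^d$ and a $d\times2d$ matrix $G$, all with independent standard normal entries. Define
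$$m(U,\theta)=\big(\theta-s,\ s_1+\sqrt{v/d}\;G\phi(\sqrt n\,\theta)\big).$$
Conditions C.1 and C.2 are immediate. The left side of \eqref{holder} is at most $v\min\{2,M|x-x'|/\sqrt d\}\le2|\theta-\theta'|^\gamma$. The normalized sums of the observations have the same law as a single observation, and we denote them by the same letters. Up to a constant,
$$Q(x)=-\frac{|x-s|^2}2+a\cdot\phi(x)-\frac v{2d}|G\phi(x)|^2,\qquad a=-\sqrt{v/d}\;G's_1 .$$
Given $s_1$, the entries of $a$ are independent $N(0,v|s_1|^2/d)$ variables. Hence $|a|^2=(2+o_p(1))dv$ and $\max_j|a_j|=o_p(1)$.

Let $\nu$ be the product law on $\RR^d$ with density proportional to $\exp\{-|x-s|^2/2+a\cdot\phi(x)\}$. With probability tending to one, the density of each factor is at most twice that of $N(s_j,1)$. Hence $\nu(K)\to_p1$. Under $N(s_j,1)$, the pair $(\cos Mx_j,\sin Mx_j)$ has mean zero and covariance $I/2$, up to errors $O(e^{-M^2/2})$. So under $\nu$, the statistic $a\cdot\phi$ has mean $(1/2+o_p(1))|a|^2$ and variance at most $|a|^2$.

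Split $G\phi$ into its components along $s_1$ and orthogonal to $s_1$. This gives
$$\frac vd|G\phi(x)|^2=\frac{(a\cdot\phi(x))^2}{|s_1|^2}+v\,\Xi(x).$$
For each $x$, the variable $\Xi(x)$ is chi-square with $d-1$ degrees of freedom and is independent of $(s,s_1,a)$. The first term is nonnegative and has $\nu$-mean $O_p(dv^2)=o_p(1)$. Also $E|e^{-v(\Xi(x)-d)/2}-1|\to0$, because $dv^2\to0$. By Fubini's theorem, $\|\pi-\nu\|_{TV}\to_p0$.

Now let $\mathcal N$ be any normal law. Suppose first that some $x_j\pm x_k$, with $j\ne k$, has variance at most $M^{-1/2}$ under $\mathcal N$. This linear form then lies in an interval of length $M^{-1/8}$ with $\mathcal N$-probability $1-o(1)$. Under $\nu$ it has a bounded density, so the same event has probability $o(1)$.

Otherwise, $|E_{\mathcal N}e^{iM(x_j\pm x_k)}|\le e^{-M^{3/2}/2}$ for all $j\ne k$. Hence $E_{\mathcal N}(a\cdot\phi)^2\le|a|^2+o_p(1)$. By Chebyshev's inequality, the set $\{a\cdot\phi\ge|a|^2/4\}$ has $\mathcal N$-probability $o_p(1)$ and $\nu$-probability $1-o_p(1)$. Both arguments are uniform in $\mathcal N$. \qed

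\begin{thebibliography}{99}\small
\bibitem{ALR} M. Aizenman, J. L. Lebowitz and D. Ruelle. Some rigorous results on the Sherrington--Kirkpatrick spin glass model. \emph{Comm. Math. Phys.} 112 (1987).
\bibitem{ALPW} C. Andrieu, A. Lee, S. Power and A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. \emph{Ann. Appl. Probab.} 34 (2024).
\bibitem{BLNvH} A. S. Bandeira, K. Lucca, P. Nizi\'c-Nikolac and R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. \emph{STOC} (2025).
\bibitem{BC} A. Belloni and V. Chernozhukov. On the computational complexity of MCMC-based estimators in large samples. \emph{Ann. Statist.} 37 (2009). arXiv:0704.2167.
\bibitem{BLNR} A. Belloni, T. Liang, H. Narayanan and A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. \emph{COLT} (2015).
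\bibitem{CE} Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. \emph{FOCS} (2022).
\bibitem{CH} V. Chernozhukov and H. Hong. An MCMC approach to classical estimation. \emph{J. Econometrics} 115 (2003).
\bibitem{Daniels} H. E. Daniels. Saddlepoint approximations in statistics. \emph{Ann. Math. Statist.} 25 (1954).
\bibitem{DLSS} E. Davies, H. Lee, J. S. Sandhu and J. Shi. Weak Poincar\'e inequalities via approximate stochastic localization: application to sampling the Sherrington--Kirkpatrick model. arXiv:2607.08160.
\bibitem{DCWY} R. Dwivedi, Y. Chen, M. J. Wainwright and B. Yu. Log-concave sampling: Metropolis--Hastings algorithms are fast. \emph{J. Mach. Learn. Res.} 20 (2019).
\bibitem{EEGP} A. El Alaoui, R. Eldan, R. Gheissari and A. Piana. Fast relaxation of the random field Ising dynamics. arXiv:2311.06171.
\bibitem{Eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23 (2013).
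\bibitem{HP} U. Haagerup and G. Pisier. Bounded linear operators between $C^*$-algebras. \emph{Duke Math. J.} 71 (1993).
\bibitem{HanP} C. Han and P. C. B. Phillips. GMM with many moment conditions. \emph{Econometrica} 74 (2006).
\bibitem{HLY} Z. Hou, J. Liu and Y. Yu. Simulated annealing and weak Poincar\'e inequalities with inverse-polynomial accuracy for the Sherrington--Kirkpatrick model. arXiv:2610.09882.
\bibitem{HMRW} B. Huang, S. Mohanty, A. Rajaraman and D. X. Wu. Weak Poincar\'e inequalities, simulated annealing, and sampling from spherical spin glasses. arXiv:2411.09075.
\bibitem{McF} D. McFadden. A method of simulated moments for estimation of discrete response models without numerical integration. \emph{Econometrica} 57 (1989).
\bibitem{PP} A. Pakes and D. Pollard. Simulation and the asymptotics of optimization estimators. \emph{Econometrica} 57 (1989).
\bibitem{RL} A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. \emph{NeurIPS} (2016).
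\bibitem{RW} M. R\"ockner and F.-Y. Wang. Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups. \emph{J. Funct. Anal.} 185 (2001).
\bibitem{SV} Y. Singer and J. Vondr\'ak. Information-theoretic lower bounds for convex optimization with erroneous oracles. \emph{NeurIPS} (2015).
\bibitem{TY} R. Tang and Y. Yang. On the computational complexity of Metropolis-adjusted Langevin algorithms for Bayesian posterior sampling. arXiv:2206.06491.
\bibitem{ZS} H. Zhou and T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.
\end{thebibliography}

\end{document}
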